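\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator*{\E}{\mathrm{E}}
\newcommand{\rev}{\mathsf{Rev}}
\newcommand{\myr}{\mathsf{Myerson}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\pvcg}{\mathsf{PVCG}}
\newcommand{\base}{\underline{b}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Prior-Independent Premium Auctions for Heterogeneous Regular Bidders: A Constant Fraction of the Optimal Revenue in Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who does not know the value distributions of heterogeneous bidders cannot guarantee any fraction of the optimal revenue with a truthful auction, even if there are only two regular bidders. We show that she can with an old non-truthful one: run a second-price auction, and pay the runner-up a third of the gap between the second and third bids. In this auction it is dominated to bid less than three quarters of one's value. For $n\ge2$ bidders with independent, not necessarily identical, regular values, every Bayes--Nash equilibrium without such bids earns at least $1/25$ of Myerson's revenue. The bound extends to bidders who know no distributions and learn by minimizing regret.

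We then use the same auction to sell admission to the VCG mechanism. This earns a constant fraction of the optimal Bayesian revenue for $k$ identical items and all matroids with regular values, and for subadditive bidders over independent regular items. The constant is independent of the number of bidders, the number of items and the degree of heterogeneity. The guarantee holds in every equilibrium in which valuations are reported truthfully and nobody underbids for admission. Neither mechanism uses samples or duplicate bidders, or asks a bidder about anyone else. With a bid increment $\delta>0$ the guarantees lose an additive $O(n\delta)$, and the required equilibria exist whenever values are bounded.
\end{abstract}

\section{Introduction}
The revenue-optimal auction of \cite{Mye81} is built from the bidders' value distributions. A \emph{prior-independent} auction \cite{DRY15} has rules that do not mention these distributions, and is nevertheless required to approximate the optimal revenue. Such auctions exist when the bidders are identically distributed and regular, because each bidder's competitors then act as a good reserve price \cite{BK96}.

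This argument breaks down when the bidders are heterogeneous, that is, independent but not identically distributed. A strong bidder may have no real competitor, and the other values then say nothing about what she can be charged. Guruganesh, Mehta, Wang and Wang \cite{GMWW24} show that no dominant-strategy incentive-compatible (DSIC) prior-independent auction guarantees any positive fraction of Myerson's revenue here. They therefore relax the benchmark. Given a parameter $\tau$, their auction earns either an $\Omega(1/\ln\tau)$ fraction of Myerson's revenue or $\tau$ times the second-price revenue. For $k$ identical items they lose a further $O(\ln^2k)$ factor.

In this paper we keep the benchmark and give up dominant strategies. The auction we study comes from practice. For centuries, sellers of real estate in Amsterdam have paid a \emph{premium} to the highest losing bidder. The usual explanation is that the premium induces weak bidders to push up the price paid by a strong one \cite{GO04,Mil04}. To our knowledge, this explanation has been verified only in special models. We prove that it holds for all independent regular distributions, and that the effect is large enough to recover a constant fraction of the optimal revenue. We then extend the result to combinatorial auctions.

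\subsection{Our Results and Techniques}
\subsubsection*{Auction and solution concept}
In the \emph{premium auction} each bidder submits one sealed bid. The highest bidder wins and pays the second bid. The second-highest bidder receives a third of the amount by which her bid raised this price. The rules are anonymous and do not involve the distributions.

The second-price auction has equilibria with zero revenue, in which some bidder uses a dominated bid, and so does the premium auction. We exclude them in the usual way. A bid below $3/4$ of one's value is weakly dominated, and we call an equilibrium \emph{admissible} if it uses no such bid. Overbidding is unrestricted. The informal statements below are for continuous bids. The formal ones allow a bid increment $\delta\ge0$ at an additive cost of $O(n\delta)$. For $\delta>0$ and bounded independent values, we prove that admissible equilibria exist (Appendix~\ref{app:existence}).

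\subsubsection*{Main results}
Our first result (Section~\ref{sec:single}) is for a single item.

\begin{theorem*}[Informal]
For $n\ge2$ bidders with independent regular values, every admissible Bayes--Nash equilibrium of the premium auction has expected revenue at least $\myr/25$, net of the premium.
\end{theorem*}

This follows from a bound that needs neither regularity nor independence. If $v^{(1)}$ is the highest value, then the revenue is at least
\[
\sup_{x\ge0}\ \frac{x}{2}\cdot\Pr\big[v^{(1)}\ge x\big]^4 .
\]
The second-highest value does not appear in this bound. The proof uses only that no bidder regrets a one-parameter family of deviations. It therefore also applies to bidders who have no prior and learn from repeated play.

Our second result (Section~\ref{sec:multi}) is for many items. The mechanism $\pvcg$ splits the bidders into groups of two or three, and gives each group one ticket. The ticket is raffled or sold by a premium auction, with equal probability. The ticket holders then take part in the VCG mechanism. A bidder submits her valuation, which it is dominant to report truthfully, and one additional number, her bid for the ticket. Admissibility now refers to the ticket's expected value in equilibrium.

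\begin{theorem*}[Informal]
For $n\ge2$ independent bidders, every admissible equilibrium of $\pvcg$ earns a universal constant fraction of the optimal Bayesian incentive-compatible revenue in each of these settings:
\begin{itemize}
\item $k$ identical items with unit demand, or any matroid, with regular values;
\item any downward-closed environment with monotone-hazard-rate (MHR) values;
\item combinatorial auctions with valuations that are subadditive over independent regular items.
\end{itemize}
\end{theorem*}

The constant in the second theorem is very small, and we have not tried to improve it. In Section~\ref{sec:impossible} we observe that payments to bidders cannot be avoided. A mechanism that never pays a bidder, and that lets bidders stay out, fails in the same way as a DSIC one.

\subsubsection*{Techniques}
Consider a bidder who decides never to bid below some floor $s$. When the top bid exceeds $s$, she collects a premium. When it does not, she may win an item that she does not want. If the revenue is low and the floor is still unprofitable, then the top bid must often land a little below $s$. The top bid can be arranged to deter any one floor, but deterring all of them uses up probability at every scale. We express this as a differential inequality, which forces the tail of the top bid to decay like $s^{-1/4}$ beyond the revenue. Since the top bid is at least $\frac34v^{(1)}$, the revenue cannot be far below the median of $v^{(1)}$.

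In $\pvcg$, the value of a ticket is an expected VCG utility. Its distribution depends on the equilibrium and need not be regular, so it matters that the single-item bound assumes no regularity. The bound shows that the ticket auctions collect, up to a constant, the entry fees that an informed seller would set at the median utilities. It remains to compare these fees and the VCG payments with the optimal revenue. For subadditive bidders there are two difficulties. The set of ticket holders is chosen strategically, and regular values can have infinite mean, so welfare is not a usable benchmark. The raffle handles the first. For the second, we show that the unusually large values nearly form a matching between bidders and items. This lets us cancel them from both sides of a welfare comparison and charge their thresholds to the fees and payments.

\subsection{Related Work}
One line of work designs truthful prior-independent auctions. Constant approximations are known when bidders are identically distributed, or when each bidder has a duplicate or a sample. This holds in single-parameter settings \cite{BK96,HR09,DRY15} and for additive bidders \cite{GK16}. For i.i.d.\ subadditive bidders with regular items, \cite{CD17} obtain a constant when there are at least as many bidders as items, up to a constant factor. The heterogeneous case is the subject of \cite{GMWW24}. We borrow from them the use of a quantile of the highest value as a proxy for Myerson's revenue. Their question about the dependence on $k$ concerns DSIC auctions, and our results do not answer it.

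A second line studies the equilibrium revenue of simple non-truthful auctions. First-price and all-pay auctions are approximately optimal given suitable reserve prices or duplicate bidders \cite{HHT14}. Simultaneous auctions with personalized entry fees or reserves are approximately optimal for additive bidders \cite{DFL20} and for subadditive bidders \cite{CCW23}. There the seller computes the fees and reserves from distributional information, whereas in $\pvcg$ the fees are set by bidding. The gap between truthful and non-truthful prior-independent mechanisms was named the \emph{revelation gap} in \cite{FH18}. The gaps found in \cite{FH18,FHL21} are constants, and the one we find is unbounded. Our multi-item analysis builds on VCG with entry fees \cite{Yao15} and on the core--tail decompositions and concentration arguments of \cite{RW15,CZ17}.

A third line lets an uninformed seller draw on what the bidders know about each other. The multi-stage game of \cite{CR05} implements Myerson's auction. Other mechanisms survey the losing bidders \cite{Bro13}, or ask bidders to report their rivals' distributions \cite{ACM12,CLL18}. So it is known that \emph{some} non-truthful mechanism evades the impossibility for heterogeneous bidders, and such mechanisms can have much better constants than ours. The idea of rewarding a loser for raising the price is also present in \cite{Bro13,CM15}. What is new here is that an ordinary one-round auction, in which the highest bid wins, already suffices, and that one additional bid per bidder suffices for subadditive combinatorial auctions.

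Finally, premium auctions are analyzed in \cite{GO04,Mil04,HOZ11}, for symmetric bidders or in stylized models with one strong bidder. These works solve for an equilibrium. We use a sealed-bid form of the rule and bound all admissible equilibria without computing any.

\section{Preliminaries}
There are $n\ge2$ risk-neutral bidders with private values and quasi-linear utilities. Until Section~\ref{sec:multi} there is one item, which bidder $i$ values at $v_i\ge0$. We write $v^{(k)}$ and $b^{(k)}$ for the $k$-th highest value and bid, with $b^{(3)}=0$ if $n=2$. We write $z^+=\max(z,0)$. $\myr$ is the expected revenue of the optimal auction for the given independent distributions. $\rev$ is the expected revenue of the mechanism under discussion, net of all payments to bidders.

\subsection{Regularity}
Let $v$ have a density that is positive on an interval and zero outside it, and let $q(x)=\Pr[v>x]$. The distribution is \emph{regular} if the revenue $x\,q(x)$ is a concave function of $q(x)$ on this interval. It is \emph{MHR} if its hazard rate is nondecreasing. For a single item we also count point masses as regular. We use regularity only through the following standard fact.

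\begin{lemma}\label{lem:regular}
If $v$ is regular, $0\le x\le y$ and $q(x)<1$, then $y\,q(y)\le x\,q(x)/(1-q(x))$. In particular, if $q(x)\le\frac12$ then $y\,q(y)\le2x\,q(x)$.
\end{lemma}
\begin{proof}
The claim is trivial if $q(y)=0$, which covers point masses. Otherwise $0<q(y)\le q(x)<1$. The revenue is nonnegative at quantile $1$, so concavity gives
\[
x\,q(x)\ge y\,q(y)\cdot\frac{1-q(x)}{1-q(y)}\ge y\,q(y)\,(1-q(x)).\qedhere
\]
\end{proof}

\subsection{The Premium Auction}
Fix a bid increment $\delta\ge0$. The set of bids is $B=\{0,\delta,2\delta,\dots\}$ if $\delta>0$, and $B=[0,\infty)$ if $\delta=0$.

\begin{definition}[Premium Auction]
Rank the bidders by their bids, breaking ties by a uniformly random order. The first bidder gets the item and pays $b^{(2)}$. The second bidder receives $(b^{(2)}-b^{(3)})/3$.
\end{definition}

The seller keeps $(2b^{(2)}+b^{(3)})/3$, which is never negative. Suppose a bidder with value $v$ bids $b$, and the two highest other bids are $c\ge c'$, where $c'=0$ if $n=2$. Her payoff is
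\begin{equation}\label{eq:payoff}
v-c\quad\text{if she wins,}\qquad (b-c')^+/3\quad\text{if she loses.}
\end{equation}
In particular, bidding $0$ guarantees a nonnegative payoff. Define the \emph{base bid}
\[
\base(v)=\min\{b\in B: b\ge\tfrac34v-\delta\},
\]
so that $\frac34v-\delta\le\base(v)\le\frac34v$.

\begin{lemma}\label{lem:dominated}
For all bids of the others and every tie-breaking order, a bidder with value $v$ does at least as well with $\base(v)$ as with any lower bid.
\end{lemma}
\begin{proof}
Raise her bid from $b$ to $\base(v)$. By \eqref{eq:payoff}, we need only consider the case that this turns a loss into a win. Then $b\le c\le\frac34v$, so $v-c\ge c/3\ge b/3$.
\end{proof}

An \emph{outcome} is any joint distribution of the values and the bids. It is \emph{admissible} if $b_i\ge\base(v_i)$ almost surely for every $i$. For a \emph{floor} $s\in B$, the \emph{regret of bidder $i$ for $s$} is her expected gain from replacing $b_i$ by $\max(\base(v_i),s)$, with the other bids unchanged. In a Bayes--Nash equilibrium, pure or mixed, no regret is positive.

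\section{Impossibility Results}\label{sec:impossible}
The premium auction is not truthful, and it pays a losing bidder. Both features are needed. Part (i) below is due to \cite{GMWW24}, and their argument also gives part (ii), which covers first-price and all-pay auctions.

\begin{theorem}\label{thm:impossible}
Fix a mechanism for one item and two bidders, and let the values be $v_1=x$ and $v_2=0$. Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] The mechanism is DSIC and individually rational, and the bidders are truthful.
\item[(ii)] The mechanism never pays a bidder, and each bidder can stay out and pay nothing. Bidder 2 stays out, which is a dominant strategy for her, and bidder 1 plays a best response.
\end{enumerate}
Then for all $\beta\in(0,1]$ and $K\ge0$, there are arbitrarily large $x$ for which $\rev<\beta\cdot\myr-K$.
\end{theorem}
\begin{proof}
Here $\myr=x$. In both cases bidder 2 pays at most $0$, and her action does not depend on $x$. So bidder 1 chooses from a fixed menu. At $x_k=(4/\beta)^k$, let $a_k$ be her probability of winning and $\pi_k\le x_k$ her expected payment. If the claim fails, then $\pi_k\ge\beta x_k/2$ for all large $k$. Type $x_{k+1}$ does not prefer the choice of type $x_k$, so
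\[
x_{k+1}(a_{k+1}-a_k)\ge\pi_{k+1}-\pi_k\ge\beta x_{k+1}/2-x_k=\beta x_{k+1}/4 .
\]
Hence $a_k$ eventually exceeds $1$, a contradiction.
\end{proof}

\section{Main Result: the Single-Item Case}\label{sec:single}
We first bound the revenue for an arbitrary joint distribution of values, and then specialize to independent regular bidders.

\begin{theorem}\label{thm:main}
Let $x,\varepsilon\ge0$. Consider an admissible outcome of the premium auction in which every bidder has regret at most $\varepsilon$ for every floor $s\le x$. Then
\[
\rev\ \ge\ \frac{x}{2}\cdot\Pr\big[v^{(1)}\ge x\big]^4-4\delta-4\varepsilon .
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Suppose that the values are independent and regular. Every admissible outcome of the premium auction in which all regrets are at most $\varepsilon$ has
\[
\rev\ \ge\ \frac{128}{3125}\cdot\myr-4\delta-4\varepsilon .
\]
In particular, every admissible Bayes--Nash equilibrium has $\rev\ge\myr/25-4\delta$.
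\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\rev$, and hence $\E[b^{(2)}]$, is finite. Fix a floor $s\in B$ with $s\le x$, and fix the values, the bids and the tie-breaking order. Let $\Delta_i$ be the gain of bidder $i$ when she alone switches to $\max(\base(v_i),s)$. Put
\[
g(s)=\frac s3\cdot\one[b^{(1)}>s]-b^{(1)}\cdot\one[b^{(1)}\le s].
\]

\noindent\textbf{Case (1): bidder $i$ is the winner.} If she still wins, then $\Delta_i=0$. Otherwise $\base(v_i)\le b^{(2)}$, so her old payoff was
\[
v_i-b^{(2)}\le\tfrac43(\base(v_i)+\delta)-\base(v_i)=(\base(v_i)+4\delta)/3 .
\]
Her new payoff is at least $(\base(v_i)-b^{(3)})/3$. In both cases $\Delta_i\ge-(b^{(3)}+4\delta)/3$.

\medskip
\noindent\textbf{Case (2): bidder $i$ is a loser.} In the notation of \eqref{eq:payoff} we have $c=b^{(1)}$. By admissibility her new bid is at most $\max(b_i,s)$. So if $b^{(1)}>s$ she still loses, and she receives at least $(s-c')/3$. If $b^{(1)}\le s$, her new payoff is at least $-b^{(1)}$. Thus her new payoff is always at least $g(s)-c'/3$.

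For the runner-up, $c'=b^{(3)}$ and the old payoff was $(b^{(2)}-b^{(3)})/3$. For any other loser, $c'=b^{(2)}$ and the old payoff was $0$. In both cases $\Delta_i\ge g(s)-b^{(2)}/3$.

\medskip
Summing over the bidders and taking expectations gives
\[
n\varepsilon\ge(n-1)\,\E\big[g(s)-b^{(2)}/3\big]-\big(\E[b^{(3)}]+4\delta\big)/3 .
\]
We have $b^{(3)}/(n-1)\le b^{(3)}/2$, because $b^{(3)}=0$ when $n=2$. Therefore
\[
3\,\E[g(s)]\le\E\big[b^{(2)}+b^{(3)}/2\big]+4\delta+6\varepsilon=\tfrac32\rev+4\delta+6\varepsilon .
\]
Since $b^{(1)}\in B$, rounding a real number $s$ down to $B$ does not change the indicators in $g(s)$, and it lowers $3g(s)$ by at most $\delta$. Fix any
\[
A>\tfrac32\rev+5\delta+6\varepsilon .
\]
Then $3\,\E[g(s)]\le A$ for all real $s\in[0,x]$.

Let $G(s)=\Pr[b^{(1)}>s]$. Using $\E\big[b^{(1)}\one[b^{(1)}\le s]\big]=\int_0^sG(z)\,\mathrm{d}z-s\,G(s)$, the last inequality becomes
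\begin{equation}\label{eq:ode}
4s\,G(s)\ \le\ I(s):=A+3\int_0^sG(z)\,\mathrm{d}z\qquad(0\le s\le x).
\end{equation}
The function $I$ is Lipschitz, and \eqref{eq:ode} says that $I'(s)\le3I(s)/(4s)$ almost everywhere. Hence $I(s)/s^{3/4}$ is nonincreasing on $(0,x]$. Also $I(A)\le4A$. So for $A\le s\le x$ we get $4s\,G(s)\le4A\,(s/A)^{3/4}$, that is,
\[
s\,G(s)^4\le A .
\]
This inequality is trivial for $s<A$.

By admissibility, $v^{(1)}\ge x$ implies $b^{(1)}\ge\frac34x-\delta$. Letting $s$ increase to $\frac34x-\delta$, we obtain $(\frac34x-\delta)\Pr[v^{(1)}\ge x]^4\le A$. This also holds if $\frac34x-\delta\le0$. Finally, let $A$ decrease to its lower limit:
\[
\tfrac34x\cdot\Pr[v^{(1)}\ge x]^4\le\tfrac32\rev+6\delta+6\varepsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $x\ge0$ be the least number with $\Pr[v^{(1)}>x]\le\frac45$. Then $\Pr[v^{(1)}\ge x]\ge\frac45$. With $q_i=\Pr[v_i>x]$, we also have $\prod_i(1-q_i)\ge\frac15$.

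Myerson's auction charges its winner a threshold price that depends only on the other values. Sales at prices up to $x$ contribute at most $x$. By Lemma~\ref{lem:regular}, sales to bidder $i$ at prices above $x$ contribute at most $xq_i/(1-q_i)$. Hence
\[
\myr\le x\Big(1+\sum_i\frac{q_i}{1-q_i}\Big)\le x\prod_i\frac1{1-q_i}\le5x .
\]
Now apply Theorem~\ref{thm:main}, noting that $\frac1{10}(\frac45)^4=\frac{128}{3125}>\frac1{25}$.
\end{proof}

\subsection{Learning, Collusion and Dominated Bids}
\paragraph{Learning.} The bidders do not need to know the distributions either. Let $\delta>0$, and repeat the auction $T$ times with values in $[0,H]$, announcing the bids after each round. Suppose that each bidder bids $\max(\base(v_i),s)$ and chooses her floor $s\in B\cap[0,H]$ by the Hedge algorithm \cite{FS97}. The values and bids of a uniformly random round form an admissible outcome, with regret
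\[
\varepsilon=O\Big(H\sqrt{\ln(2+H/\delta)/T}\Big)
\]
for these floors. So Theorem~\ref{thm:main} bounds the expected average revenue on every sequence of values. If each round's values are drawn from the same independent regular distributions, this revenue is at least $\myr/25-4\delta-4\varepsilon$.

\paragraph{Collusion.} Suppose that the bidders merge into two or more cartels, each of which acts as one bidder with the highest value among its members. This does not change $v^{(1)}$. So Corollary~\ref{cor:main} holds for the auction among the cartels, with $\myr$ still denoting the optimal revenue \emph{without} collusion.

\paragraph{Dominated bids.} Some condition like admissibility is needed. For $\delta>0$ and values $(x,0)$, the bids $(\delta,0)$ form an equilibrium with no revenue. The seller can enforce admissibility by a small change in the rules.

\begin{corollary}
Let $\delta>0$. With probability $1/50$, replace the premium auction by the following: draw a uniformly random bidder and an exponential price $r$ with mean $\delta$, and sell to her at price $r$ if her bid is at least $r$. For independent regular values, every Bayes--Nash equilibrium of this mechanism has $\rev\ge\myr/25-5\delta$.
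\end{corollary}
\begin{proof}
In the new branch, $\base(v)$ is strictly better than any lower bid. By Lemma~\ref{lem:dominated}, every equilibrium is therefore admissible.

Now suppose a bidder switches to $\max(\base(v),s)$. In the new branch, an added purchase costs her at most $r$. A forgone purchase has $r>\base(v)$, so it costs her $v-r\le(r+4\delta)/3$. Her expected loss in this branch is thus at most $3\delta$, and her regret in the premium auction is at most $3\delta/49$. Apply Corollary~\ref{cor:main}, and note that $\frac{49}{50}\cdot\frac{128}{3125}>\frac1{25}$.
\end{proof}

\section{Selling Multiple Items}\label{sec:multi}
In this section bidder $i$ has a type $t_i$, and the types are independent. All value distributions have densities. We consider two kinds of environments.

In a \emph{single-parameter} environment, the type is a value $v_i$ for being served. The sets of bidders that can be served together form a downward-closed family containing all singletons. Selling $k$ identical items to unit-demand bidders is the case of a uniform matroid.

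In a \emph{combinatorial auction} there are $m$ distinct items. Valuations are \emph{subadditive over independent regular items} (see \cite{RW15}) if they have the following form. The type $t_i=(t_{i1},\dots,t_{im})$ has independent coordinates. The valuation $v_i(S)=v_i(t_i,S)$ is monotone and subadditive in $S$, vanishes at $\emptyset$, and depends only on $(t_{ij})_{j\in S}$. Each $V_{ij}=v_i(\{j\})$ is regular.

We write $\opt$ for the supremum of the revenue over Bayesian incentive-compatible, interim individually rational mechanisms.

\begin{definition}[Premium VCG]
The mechanism $\pvcg$ fixes a public partition of the bidders into pairs, with one triple if $n$ is odd. Each bidder submits a valuation and a ticket bid in $B$. Each group has one ticket, and a fair coin is tossed independently for each group.
\begin{itemize}
\item On heads the ticket is \emph{raffled}: a uniformly random member gets it for free.
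\item On tails the ticket is sold by the premium auction on the group's ticket bids.
\end{itemize}
The VCG mechanism, with a fixed tie-breaking rule, is then run among the ticket holders.
\end{definition}

Whatever her ticket bid, it is dominant for a bidder to report her true valuation, and we assume that all bidders do. Fix their strategies for the ticket bids.

For bidder $i$, let $\omega_i$ consist of the types, bids and random choices in all \emph{other} groups. It is independent of everything in $i$'s group. It determines the VCG price $p_i(S)$ of each bundle $S$, which is the welfare that the other groups' ticket holders lose if $i$ takes $S$. The function $p_i$ is monotone, and $p_i(\emptyset)=0$. If $i$ held her group's ticket, she would receive a bundle $S_i$, pay $y_i$ and have utility $u_i$, where
\[
y_i=p_i(S_i),\qquad u_i=v_i(S_i)-y_i=\max_S\big(v_i(S)-p_i(S)\big).
\]
These are functions of $(t_i,\omega_i)$, and they are defined whether or not she holds the ticket.

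Her \emph{ticket value} is $U_i=\E[u_i\mid t_i]$. Up to a term that does not depend on her bid, her expected payoff is half of her payoff in a premium auction in which she has private value $U_i$. A Bayes--Nash equilibrium of $\pvcg$ is \emph{admissible} if valuations are reported truthfully and $b_i\ge\base(U_i)$ almost surely for every $i$. By Lemma~\ref{lem:dominated}, the excluded ticket bids are weakly dominated once the strategies of the other groups are fixed.

\begin{theorem}\label{thm:multi}
There is a universal constant $C$ such that, for $n\ge2$ independent bidders, every admissible equilibrium of $\pvcg$ satisfies $\rev\ge\opt/C-n\delta$ in each of the following settings:
\begin{enumerate}
\item[(a)] matroid environments with regular values;
\item[(b)] downward-closed environments with MHR values;
\item[(c)] combinatorial auctions with valuations that are subadditive over independent regular items.
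\end{enumerate}
In (b), $\opt$ may be replaced by the expected optimal welfare.
\end{theorem}

Fix an admissible equilibrium. Let $\mu_i$ be the least conditional median of $u_i$ given $\omega_i$. Thus, given $\omega_i$, each of the events $u_i\ge\mu_i$ and $u_i\le\mu_i$ has probability at least $\frac12$. Note that $\mu_i$ is bounded by the median of $\max_Sv_i(S)$. We compare both $\rev$ and $\opt$ with
\[
\Psi=\sum_i\E[y_i+\mu_i].
\]

\subsection{Applying the Single-Item Bound}
\begin{lemma}\label{lem:tickets}
$\rev\ge\Psi/3888-n\delta$.
\end{lemma}
\begin{proof}
Bidder $i$ wins a raffle with probability at least $\frac16$, independently of $(t_i,\omega_i)$. So the VCG stage earns at least $\frac16\sum_i\E[y_i]$.

Let $\bar\mu_i=\E[\mu_i]$ and $Z_i=\E\big[\mu_i\one[u_i\ge\mu_i]\mid t_i\big]$. Then $Z_i\le U_i$, $0\le Z_i\le\bar\mu_i$ and $\E[Z_i]\ge\bar\mu_i/2$. Hence $\Pr[U_i\ge\bar\mu_i/4]\ge\frac13$. The ticket values and bids in $i$'s group form an admissible outcome with no positive regret. By Theorem~\ref{thm:main}, this group's auction earns at least
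\[
\frac{\bar\mu_i}{8}\cdot\frac1{81}-4\delta=\frac{\bar\mu_i}{648}-4\delta
\]
when it is held. Each auction is held with probability $\frac12$, a group has at most three members, and there are at most $n/2$ groups. So the tickets earn at least $\sum_i\bar\mu_i/3888-n\delta$.
\end{proof}

\subsection{Single-Parameter Environments}
\begin{proof}[Proof of Theorem~\ref{thm:multi}(a) and (b)]
Here $p_i$ is a single price. Let $m_i$ be the median of $v_i$, and let $q_i(x)=\Pr[v_i>x]$. Given $\omega_i$, we have $\mu_i=(m_i-p_i)^+$, and the expected payment is $\bar y_i=p_iq_i(p_i)$. If $p_i<m_i$, then $\bar y_i\ge p_i/2$, and so
\begin{equation}\label{eq:median}
m_i\le\mu_i+2\bar y_i .
\end{equation}

(a) Let $R_i(p)=\sup_{x\ge p}x\,q_i(x)$. By Lemma~\ref{lem:regular}, $R_i(p_i)\le2\bar y_i$ if $p_i\ge m_i$, and $R_i(0)\le m_i$. With \eqref{eq:median}, this gives $R_i(p_i)\le\mu_i+2\bar y_i$ in all cases.

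We now use the lookahead argument of \cite{Ron01,DRY15}. Let $z_i$ be the VCG price for $i$ when all $n$ bidders take part, and let $\Lambda=\sum_i\E[R_i(z_i)]$. Myerson's auction offers $i$ a price $x_i$ that depends only on the other values. If she wins both there and in VCG, then $v_i\ge\max(x_i,z_i)$. So such bidders pay at most $\Lambda$ in expectation. The other winners of Myerson's auction form a feasible set of VCG losers. In a matroid, the total value of such a set is at most the VCG revenue (see \cite{HR09}), whose expectation is also at most $\Lambda$. Hence $\opt\le2\Lambda$.

In a matroid, removing bidders can only lower a VCG price, so $p_i\le z_i$. Therefore $\opt\le2\sum_i\E[R_i(p_i)]\le4\Psi$.

(b) The hazard rate integrates to $\ln2$ on $[0,m_i]$, so it is at least $(\ln2)/m_i$ beyond $m_i$. Hence $\E[(v_i-x)^+]\le\frac32m_iq_i(x)$ for $x\ge m_i$. If $p_i\ge m_i$, this gives $\E[u_i\mid\omega_i]\le\frac32\bar y_i$. If $p_i<m_i$, it gives, with \eqref{eq:median},
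\[
\E[u_i\mid\omega_i]\le\mu_i+\tfrac34m_i\le\tfrac74\mu_i+\tfrac32\bar y_i .
\]
So the expected welfare of the VCG stage is at most $\sum_i\E[u_i+y_i]\le3\Psi$. This welfare is at least $\frac16$ of the expected optimal welfare, since we may restrict an optimal set of bidders to the raffle winners. Thus the expected optimal welfare, and hence $\opt$, is at most $18\Psi$.

In both cases Lemma~\ref{lem:tickets} completes the proof.
\end{proof}

\subsection{An Upper Bound for the Optimal Revenue}
We turn to part (c). We first choose numbers $\alpha_i\ge0$ for the bidders (the rows) and $\gamma_j\ge0$ for the items (the columns). They define
\[
\theta_{ij}=\max(\alpha_i,\gamma_j),\qquad q_{ij}=\Pr[V_{ij}>\theta_{ij}],\qquad\Theta=\sum_{i,j}\theta_{ij}q_{ij}.
\]
Lower all the $\alpha_i$ and $\gamma_j$ together, continuously from $+\infty$ to $0$. Freeze each one when the sum of $q_{ij}$ in its row or column reaches $\frac18$. The thresholds in a frozen row or column do not change afterwards. So in the end every row sum and column sum is at most $\frac18$, with equality whenever the corresponding $\alpha_i$ or $\gamma_j$ is positive. It follows that
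\begin{equation}\label{eq:lines}
\sum_i\alpha_i\le8\Theta,\qquad\sum_j\gamma_j\le8\Theta .
\end{equation}

Call the pair $(i,j)$ \emph{high} if $V_{ij}>\theta_{ij}$. By Lemma~\ref{lem:regular},
\begin{equation}\label{eq:tail}
x\cdot\Pr[V_{ij}\ge x\text{ and }(i,j)\text{ is high}]\le2\theta_{ij}q_{ij}\qquad\text{for all }x\ge0 .
\end{equation}
A high pair is \emph{shadowed} if another high pair in its row or column has a larger value. Almost surely there are no ties, and then the unshadowed high pairs form a matching.

Let $D$ be the total value of the shadowed pairs. By \eqref{eq:tail}, the event that $(i',j')$ shadows $(i,j)$ contributes at most $q_{ij}\cdot2\theta_{i'j'}q_{i'j'}$ to $\E[D]$. For fixed $(i',j')$, the relevant $q_{ij}$ sum to at most $\frac14$. Hence
\begin{equation}\label{eq:shadow}
\E[D]\le\Theta/2 .
\end{equation}

Let $\hat v_i(S)=v_i(\{j\in S:(i,j)\text{ is not high}\})$, and let $\widehat W$ be the optimal welfare of all $n$ bidders under the valuations $\hat v_i$. The next bound is in the spirit of \cite{CZ17}. We give a direct proof.

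\begin{lemma}\label{lem:opt}
$\opt\le2\,\E[\widehat W]+5\Theta$.
\end{lemma}
\begin{proof}
Fix a Bayesian incentive-compatible, interim individually rational mechanism and a bidder $i$. Let $X(t_i)$ be her random bundle and $\pi(t_i)$ her expected payment when she reports $t_i$. If row $i$ has no high pair, then $\pi(t_i)\le\E[\hat v_i(X(t_i))\mid t_i]$ by individual rationality.

For the other types, fix an item $j$ and all coordinates of $t_i$ except $t_{ij}$. Let $F$ be the event that $(i,j)$ is the largest high pair in row $i$. This event says that $V_{ij}$ exceeds a fixed number that is at least $\theta_{ij}$. Suppose that $\rho=\Pr[F]>0$. Split $F$, in increasing order of $V_{ij}$, into events $F_1,F_2,\dots$ with $\Pr[F_k]=2^{-k}\rho$.

Draw a type $t^k$ conditionally on each $F_k$. Write $V_k$ for its value for item $j$, and put
\[
\pi_k=\pi(t^k),\qquad a_k=\Pr[j\in X(t^k)],\qquad w_k=\E\big[v_i(t^k,X(t^k)\setminus\{j\})\big],
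\]
where $t^k$ is held fixed in the last two expressions. Put $\pi_0=a_0=0$. The events after $F_k$ have total probability $2^{-k}\rho$, so \eqref{eq:tail} gives $2^{-k}\rho V_k\le2\theta_{ij}q_{ij}$.

By subadditivity, type $t^k$ has utility at most $V_ka_k+w_k-\pi_k$. By monotonicity, she can get at least $V_ka_l-\pi_l$ by reporting $t^l$, or by staying out if $l=0$. Choose $l<k$ with the largest $a_l$, and let $d_k=(a_k-a_l)^+$. Then
\[
\pi_k\le\pi_l+V_kd_k+w_k,\qquad\sum_kd_k\le1 .
\]
By induction, $\pi_k\le\sum_{l=1}^k(V_ld_l+w_l)$. Therefore
\[
\sum_{k\ge1}2^{-k}\rho\,\pi_k^+\le2\sum_{l\ge1}2^{-l}\rho\,(V_ld_l+w_l)\le4\theta_{ij}q_{ij}+2\sum_{l\ge1}2^{-l}\rho\,w_l .
\]
Averaging over the draws gives
\[
\E\big[\pi(t_i)^+\one_F\big]\le4\theta_{ij}q_{ij}+2\,\E\big[v_i(X(t_i)\setminus\{j\})\one_F\big].
\]

On $F$, the value $v_i(X(t_i)\setminus\{j\})$ is at most $\hat v_i(X(t_i))$ plus the values of the other high pairs in row $i$, all of which are shadowed. Average over the remaining coordinates and sum over $j$ and $i$. The mechanism's allocation is feasible, so its revenue is at most $4\Theta+2\,\E[\widehat W]+2\,\E[D]$. Now use \eqref{eq:shadow}.
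\end{proof}

\subsection{Completing the Proof}
We bound the two terms of Lemma~\ref{lem:opt} in turn. Let $N$ be the set of ticket holders. The bundles $(S_i)_{i\in N}$ are the ones that VCG allocates, so they are disjoint and maximize the welfare of $N$.

We use the following inequality of Talagrand \cite[Theorem 3.1.1]{Tal95}. Let $t$ have independent coordinates, and let $\mathcal G$ be an event of positive probability. Define
\[
d(t)=\min_{t',t''\in\mathcal G}\big|\{j:t_j\notin\{t'_j,t''_j\}\}\big| .
\]
Then $\E[2^{d(t)}]\le\Pr[\mathcal G]^{-2}$. In particular, $\E[d(t)]\le2$ when $\Pr[\mathcal G]\ge\frac12$.

\begin{lemma}\label{lem:core}
$\E[\widehat W]\le28\Psi+343\Theta$.
\end{lemma}
\begin{proof}
Let $Y=\sum_{i\in N}\hat v_i(S_i)$. We bound $\E[Y]$ from below and from above.

\medskip
\noindent\textbf{Lower bound.} Generate the types as follows. Draw each $t^\circ_{ij}$ conditionally on $(i,j)$ not being high. Independently, make $(i,j)$ high with probability $q_{ij}$, and in that case draw $t_{ij}$ conditionally on being high. Otherwise set $t_{ij}=t^\circ_{ij}$. Let $(O_i)$ be an optimal allocation to all $n$ bidders for the types $t^\circ$. Its welfare $W^\circ$ is at least $\widehat W$.

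Call a row or column \emph{clean} if it contains no high pair, and let $J$ be the set of clean columns. Consider this allocation to the bidders in $N$. Each $i\in N$ that belongs to an unshadowed high pair $(i,j)$ gets $j$. Each raffle winner $i$ with a clean row gets $O_i\cap J$. The bundles are disjoint, so the welfare of this allocation is at most
\[
\sum_{i\in N}v_i(S_i)\le Y+\sum_{i\in N}\ \sum_{j:(i,j)\text{ high}}V_{ij}.
\]
The unshadowed high pairs appear on both sides. Cancelling them leaves
\[
\sum_{i\text{ clean raffle winner}}v_i(t_i^\circ,O_i\cap J)\le Y+D .
\]

Condition on $t^\circ$. Bidder $i$ is a clean raffle winner with probability at least $\frac16\cdot\frac78\ge\frac17$. Given this, the columns are clean independently, each with probability at least $\frac12$. A uniformly random subset of $O_i$ and its complement have the same distribution. So subadditivity and monotonicity show that $O_i\cap J$ keeps at least half of the value of $O_i$ in expectation. With \eqref{eq:shadow}, we obtain
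\begin{equation}\label{eq:lower}
\E[\widehat W]\le\E[W^\circ]\le14\,\E[Y]+7\Theta .
\end{equation}

\noindent\textbf{Upper bound.} Let $L_i=\{j\in S_i:V_{ij}\le\alpha_i\}$. If $j\in S_i\setminus L_i$ and $(i,j)$ is not high, then $V_{ij}\le\gamma_j$. Hence
\[
Y\le\sum_j\gamma_j+\sum_iv_i(L_i).
\]
Fix $\omega_i$, and apply Talagrand's inequality to $t_i$ with $\mathcal G=\{u_i\le\mu_i\}$. We can split $L_i$ into a set $L'$ on which $t_i$ agrees with some $t'\in\mathcal G$, a set $L''$ on which it agrees with some $t''\in\mathcal G$, and at most $d(t_i)$ other items. Since $L'\subseteq S_i$ and $p_i$ is monotone,
\[
v_i(t_i,L')=v_i(t',L')\le\mu_i+p_i(L')\le\mu_i+y_i .
\]
The same holds for $L''$. So $v_i(L_i)\le2(\mu_i+y_i)+d(t_i)\alpha_i$. By \eqref{eq:lines},
\[
\E[Y]\le\sum_j\gamma_j+2\Psi+2\sum_i\alpha_i\le2\Psi+24\Theta .
\]
Substituting this into \eqref{eq:lower} proves the lemma.
\end{proof}

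\begin{lemma}\label{lem:theta}
$\Theta\le144\Psi$.
\end{lemma}
\begin{proof}
Let $z_{ij}=p_i(\{j\})+\mu_i$, and call $(i,j)$ \emph{cheap} if $z_{ij}\le\theta_{ij}$. This depends only on $\omega_i$. Let
\[
u_i^{-j}=\max_{S\not\ni j}\big(v_i(S)-p_i(S)\big).
\]
This quantity does not depend on $t_{ij}$. It is at most $u_i$, so $\Pr[u_i^{-j}\le\mu_i\mid\omega_i]\ge\frac12$.

\medskip
\noindent\textbf{Cheap pairs.} Fix $i$ and condition on $\omega_i$. Let $r_j=\Pr[V_{ij}>z_{ij}]$. The event $V_{ij}>z_{ij}$ implies $u_i>\mu_i$, so $r_j\le\frac12$. It also implies $u_i^{-l}>\mu_i$ for every $l\ne j$. So the events
\[
E_j=\{V_{ij}>z_{ij}\text{ and }u_i^{-j}\le\mu_i\}
\]
are disjoint subsets of $\{u_i>\mu_i\}$, and $\Pr[E_j]\ge r_j/2$. In particular $\sum_jr_j\le1$.

On $E_j$ we have $u_i>u_i^{-j}$, so $j\in S_i$ and $y_i\ge p_i(\{j\})$. Hence $\sum_jz_{ij}r_j\le2\,\E[y_i\mid\omega_i]+\mu_i$. For a cheap pair, Lemma~\ref{lem:regular} gives $\theta_{ij}q_{ij}\le2z_{ij}r_j$. Averaging over $\omega_i$ and summing over $i$, we get
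\begin{equation}\label{eq:cheap}
\E\Big[\sum_{(i,j)\text{ high and cheap}}\theta_{ij}\Big]\le4\Psi .
\end{equation}

\noindent\textbf{Good pairs.} Call $(i,j)$ \emph{good} if the following three events occur:
\begin{enumerate}
\item $(i,j)$ is high;
\item $i$ wins a raffle;
\item $u_i^{-j}\le\mu_i$, and no other pair in row $i$ or column $j$ is high.
\end{enumerate}
These events are independent, and the third has probability at least $\frac12-\frac18-\frac18=\frac14$. So $(i,j)$ is good with probability at least $q_{ij}/24$. The good pairs form a matching, and their bidders belong to $N$.

Consider a good pair $(i,j)$ that is not cheap, and suppose that its \emph{excess} $e_i=\theta_{ij}-\mu_i-y_i$ is positive. Then $y_i<\theta_{ij}-\mu_i<p_i(\{j\})$, so $j\notin S_i$. Hence
\[
v_i(S_i)=u_i^{-j}+y_i\le\mu_i+y_i ,
\]
and giving $j$ to $i$ would raise her value by at least $e_i$. Since the allocation is efficient, $j$ belongs to the bundle $S_w$ of some other $w\in N$.

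Now remove a bidder $w\in N$, and give every such item in $S_w$ to its matched bidder. These bidders are distinct, so the welfare of $N\setminus\{w\}$ rises by at least the sum of their excesses. By the definition of VCG payments, this sum is at most $y_w$. Summing over $w$ shows that the positive excesses total at most $\sum_{w\in N}y_w$. Therefore
\[
\sum_{(i,j)\text{ good, not cheap}}\theta_{ij}\le\sum_i(\mu_i+y_i)+\sum_iy_i .
\]
The right side has expectation at most $2\Psi$. Together with \eqref{eq:cheap}, this gives $\Theta/24\le6\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}(c)]
Lemmas~\ref{lem:opt}, \ref{lem:core} and~\ref{lem:theta} give
\[
\opt\le56\Psi+691\Theta\le10^5\,\Psi .
\]
Now apply Lemma~\ref{lem:tickets}.
\end{proof}

\section{Conclusions}
For heterogeneous regular bidders, no truthful prior-independent auction approximates the optimal revenue. We showed that a second-price auction with a premium for the runner-up does so in every admissible equilibrium. Used to sell admission to VCG, the same auction gives a constant approximation for matroids and for subadditive bidders over independent regular items.

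Several questions remain. We do not know the best guarantee among anonymous auctions in which the highest bid wins. Our multi-item theorem uses the independence of different groups' bids, so we have not extended it to learning outcomes. It would also be useful to replace the VCG stage by a computationally efficient one, and to prove existence of equilibria for continuous bids or unbounded values.

\appendix
\section{Existence of Admissible Equilibria}\label{app:existence}
The argument follows \cite{MW85}, with an added term that enforces admissibility. Types lie in standard Borel spaces.

\begin{theorem}
Suppose that $\delta>0$, that the types are independent, and that all values are bounded by a constant. Then the premium auction and $\pvcg$ each have an admissible Bayes--Nash equilibrium in mixed strategies.
\end{theorem}
\begin{proof}
For the premium auction put $U_i=v_i$. For $\pvcg$ let valuations be reported truthfully. Choose $H\in B$ larger than all values. If nobody else bids above $H$, then bidding $H$ is at least as good as any higher bid. Indeed, the result can differ only when the top rival bid is $H$, and then winning has negative payoff. So it suffices to find an equilibrium with bids in the finite set $\bar B=B\cap[0,H]$.

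A strategy $\sigma_i$ is a measurable map from types to distributions on $\bar B$. The strategies form a convex, compact and metrizable set in the weak$^*$ topology. Fix $t_i$. The value $U_i(t_i;\sigma)$ and the expected payoff $\Pi_i(t_i,b;\sigma)$ of a bid $b$ are finite sums of integrals of bounded functions against the products $\prod_{k\ne i}\sigma_k(b_k\mid t_k)$. By independence, weak$^*$ convergence of the factors implies weak$^*$ convergence of these products. So both quantities are continuous in $\sigma$. Define
\[
\ell_i(t_i,b;\sigma)=\Big(\max_{b'\in\bar B}\Pi_i(t_i,b';\sigma)-\Pi_i(t_i,b;\sigma)\Big)+\Big(\tfrac34U_i(t_i;\sigma)-\delta-b\Big)^+ .
\]
This function is nonnegative, bounded, measurable in $t_i$ and continuous in $\sigma$. It vanishes exactly when $b$ is a best response and $b\ge\base(U_i)$. By Lemma~\ref{lem:dominated}, such a bid always exists.

Let $\Gamma_i(\sigma)$ be the set of strategies $\sigma_i'$ with
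\[
\E_{t_i}\Big[\sum_{b\in\bar B}\sigma_i'(b\mid t_i)\,\ell_i(t_i,b;\sigma)\Big]=0 .
\]
This set is nonempty and convex. If $\sigma^k\to\sigma$, then $\ell_i(\cdot,b;\sigma^k)\to\ell_i(\cdot,b;\sigma)$ in $L^1$ by dominated convergence. Hence $\Gamma_i$ has a closed graph. By the Kakutani--Fan--Glicksberg theorem, $\prod_i\Gamma_i$ has a fixed point, and every fixed point is an admissible equilibrium.
\end{proof}

\end{document}
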